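\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\Tcut}{\mathsf{T}_{\mathrm{cut}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Multiplicative Computation Gain in Coded Distributed Computing for Ring Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
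\maketitle

\begin{abstract}
We study coded distributed computing on a ring of $\sN$ nodes. A broadcast reaches the $\Delta=\min\{2d,\sN-1\}$ nodes within distance $d$, and a file is mapped by $r$ nodes on average, where $r<\sN$ is an integer. For all-to-all computing, Huang \emph{et al.} found the asymptotic communication load under cyclic file placement and left arbitrary placement open, with bounds that differ by a factor of about $r$ on large rings. We show that, when the placement and the number of files may be chosen, the optimal load always lies between $\sU/4$ and $\sU$, where $\sU=\sN(\sN-r)/(r\Delta)$. Both constants are sharp: the ratio of the optimal load to $\sU$ tends to $1/4$ as $rd/\sN\to0$ and to $1$ as $rd/\sN\to\infty$. The scheme that achieves $\sU$ uses $\binom{\sN}{r}$ files. For $\sN\ge34dr$, we show that the optimal load is $\sN^2/(8dr)+\Theta(\sN)$, already with $\sN$ files. We also prove that the counting bound $(\sN-r)/(2d)$ is tight for all-to-all computing if and only if $r\ge2d\lceil(\sN-r)/2\rceil$, with $2dN$ files in the achievable scheme. For all-gather computing, we attain the exact optimum $(\sN-r)/\Delta$ for all parameters by splitting each intermediate value into $\Delta$ pieces.
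\end{abstract}

\section{Introduction}

The exchange of intermediate values (IVs) is often the most expensive phase of a distributed computation. Li \emph{et al.} \cite{li} showed that on a shared link, mapping each file at $r$ nodes creates coded multicasts that divide this cost by $r$, and that no scheme does better. Later work asked how much of the gain survives on other networks, including wireless interference channels \cite{wireless} and fat trees \cite{topological}.

Huang, Cheng, Wan, Sun, and Wu \cite{huang} posed this question for a ring of $\sN$ nodes, in which a broadcast is heard only within distance $d$. They considered two tasks. In \emph{all-gather} computing all nodes need the same IVs, and in \emph{all-to-all} computing each node needs its own IV of every file. For all-gather, they placed the optimal normalized communication load (NCL) between $(\sN-r)/(2d)$ and its ceiling. For all-to-all, they showed that the optimal NCL under the cyclic placement is asymptotic to $(\sN-r)^2/(8d)$ when $\sN$ is large compared with $r$ and $d$. The revised version of their paper determines it exactly for $d=1$ and $r\ge2$. In these results redundant computation acts only through $\sN-r$. Their converse for arbitrary placement, however, is about $\sN^2/(8dr)$, and they left the tradeoff under arbitrary placement as an open problem. They also asked whether the bound $(\sN-r)/(2d)$ is tight for all-to-all when $d\ge2$ and $r\ge\sN/2$.

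In this paper, we determine the all-to-all tradeoff under arbitrary placement within a factor of $4$ for all parameters, and within a factor of $1+o(1)$ when $rd/\sN$ tends to zero or to infinity. Let $r<\sN$ be an integer, and let $\Delta=\min\{2d,\sN-1\}$. Our contributions are the following.
\begin{itemize}
\item For all-gather, we attain the optimal NCL $(\sN-r)/\Delta$ for all $\sN,r,d$, using the cyclic placement and $\Delta$ pieces per IV (Theorem~\ref{thm:gather}).
\item For all-to-all with a free number of files, the optimal NCL is between $\sU/4$ and $\sU$, where $\sU=\sN(\sN-r)/(r\Delta)$. It is asymptotic to $\sU/4$ as $rd/\sN\to0$ and to $\sU$ as $rd/\sN\to\infty$ (Theorem~\ref{thm:main}). Thus $r$ gives a multiplicative gain on the ring, in addition to the gain from $d$. The second limit needs a converse that is stronger than the cut-set bound by a factor of up to $4$.
\item With only $\sN$ files, we come within an additive term $\sN-r$ of the cut-set bound. For $\sN\ge34dr$, we prove that every scheme exceeds that bound by $\Omega(\sN)$, so the optimal NCL is $\sN^2/(8dr)+\Theta(\sN)$ (Theorem~\ref{thm:sparse}).
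\item With a free number of files, the all-to-all NCL equals $(\sN-r)/(2d)$ exactly when $r\ge2d\lceil(\sN-r)/2\rceil$ (Theorem~\ref{thm:threshold}). This answers the second question of \cite{huang}.
\end{itemize}

Several ingredients come from earlier work. The relaying steps are those of \cite{huang}, which build on reverse carpooling \cite{effros} and on network-coded broadcasting over rings \cite{fragouli}. The cut-set bound is also from \cite{huang}. Serving a request from its nearest replica is standard in multihop caching \cite{gitzenis}. One of our schemes carries the coded messages of \cite{li} over the ring, in the spirit of \cite{topological} and of the separation approach to cache networks \cite{separation}. One of our converses localizes the acyclic index coding bound \cite{baryossef} and averages it over orderings of the nodes, as is done for coded caching in \cite{wan,yu}. All-gather is an instance of cooperative data exchange \cite{courtade}; see Remark~\ref{rem:cw}. Limited broadcast range has also been studied for device-to-device caching \cite{ji,fang}, and rings have been studied for all-reduce \cite{zhou}. The demands in those problems differ from ours.

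Section~\ref{sec:model} gives the model, and Section~\ref{sec:results} states the results. Sections~\ref{sec:gather} and~\ref{sec:a2a} describe the schemes for the two tasks, and Section~\ref{sec:conclusion} concludes. The converses are proved in the appendices.

\emph{Notation:} We write $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$, and $[a,b]$ is an interval of integers. Node indices are taken modulo $\sN$. An \emph{arc} is a set of consecutive nodes. Finite-field addition is denoted by $\oplus$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the model of \cite{huang}. There are $\sN\ge3$ nodes $n_k$, $k\in\mathbb Z_\sN$, and a broadcast distance $d\in[\lfloor\sN/2\rfloor]$. A message of $n_k$ is heard by the set $\cN(k)$ of other nodes at ring distance at most $d$ from it. Thus $|\cN(k)|=\Delta$. We write $\cN[k]=\cN(k)\cup\{k\}$.

There are $\sM$ files. File $f$ is mapped by a nonempty set $\cS_f$ of nodes, called its \emph{holders}. In the \emph{cyclic placement}, $\sM=\sN$ and $n_i$ holds the files $i,\dots,i+r-1$.

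\begin{definition}[Computation Load]
The computation load is $r=\frac1\sM\sum_f|\cS_f|$. Throughout, $r\in[\sN-1]$. The numbers $|\cS_f|$ need not be equal.
\end{definition}

In all-gather, file $f$ produces one IV $V_f$, which every node needs. In all-to-all, it produces IVs $v_f^k$, $k\in\mathbb Z_\sN$, and $n_k$ needs $v_f^k$ for every $f$. A holder knows all IVs of its file. The IVs are independent and uniform on $\mathbb F_q^\sB$.

Communication takes finitely many clock ticks. At tick $t$, node $n_k$ broadcasts a fixed number $l_k^{(t)}$ of symbols. They may be any function of its own IVs and of the messages it has heard earlier. At the end, every node must recover the IVs it needs without error. Let $X_k$ denote all messages of $n_k$, and let $\ell_k=\sum_tl_k^{(t)}/\sB$.

\begin{definition}[Normalized Communication Load]
The NCL of a scheme is $\sT=\frac1\sM\sum_k\ell_k$. Its infimum over $\sM$, $\sB$, placements with computation load $r$, and transmission schemes is denoted by $\sT_1^\star(r,d)$ for all-gather and by $\sT_2^\star(r,d)$ for all-to-all.
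\end{definition}

\begin{remark}
For $\sM=\sN$, this is the original definition in \cite{huang}. The revised version of that paper allows general $\sM$, as we do, and divides the all-to-all load by a further factor $\sN$. Our lower bounds hold for every $\sM$ and $\sB$, in particular for $\sM=\sN$. For each scheme we state the number of files it uses, and we take $\sB$ to be divisible as required.
\end{remark}

\subsection{Preliminary}

The next lemma isolates the relaying step of the all-to-all scheme in \cite{huang}. We include a proof.

\begin{lemma}[Reverse carpooling]\label{lem:relay}
Suppose that every node $n_i$ has two packets $P_i$ and $Q_i$, all of the same size, and let $h\ge1$. With $h+1$ packet transmissions per node, every $P_i$ can be delivered to the nodes in $[i,i+hd]$ and every $Q_i$ to the nodes in $[i-hd,i]$.
\end{lemma}

\begin{proof}
In step $1$, node $n_i$ sends $P_i$ and $Q_i$ separately. In step $t\in[2,h]$, it sends $P_{i-(t-1)d}\oplus Q_{i+(t-1)d}$. We claim that after step $t$, for every $i$, all nodes in $[i,i+d]$ know $P_{i-(t-1)d}$ and $Q_{i+td}$. The lemma follows from the claim.

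The claim is clear for $t=1$. Assume it for $t-1$. Node $n_i$ lies in both $[i-d,i]$ and $[i,i+d]$, so it can form its message in step $t$. Each node in $[i,i+d]$ then has the messages of $n_i$ and $n_{i+d}$, namely
\[
P_{i-(t-1)d}\oplus Q_{i+(t-1)d}\quad\text{and}\quad P_{i-(t-2)d}\oplus Q_{i+td}.
\]
It already knows $Q_{i+(t-1)d}$ and $P_{i-(t-2)d}$, and so it recovers the other two packets.
\end{proof}

\section{Main Results}\label{sec:results}

We start with all-gather. The scheme for this task is also a component of one of our all-to-all schemes.

\begin{theorem}\label{thm:gather}
For all $\sN$, $r$, and $d$,
\begin{equation}
\sT_1^\star(r,d)=\frac{\sN-r}{\Delta}.
\end{equation}
Let $\alpha$ be a positive integer with $q^\alpha>\Delta$, and let $\alpha\Delta$ divide $\sB$. Then the optimum is attained under the cyclic placement by a linear scheme with $\lceil(\sN-r)/\Delta\rceil$ ticks. The scheme splits each IV into $\Delta$ pieces, and only in the last tick.
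\end{theorem}

\begin{proof}
The scheme is in Section~\ref{sec:gather-general}, and the converse is in Appendix~\ref{app:cut}.
\end{proof}

\begin{remark}\label{rem:cw}
The load $\lceil(\sN-r)/(2d)\rceil$ of \cite{huang} exceeds the optimum by a factor of up to $\Delta$. Courtade and Wesel \cite[Theorem~5]{courtade} proved that, on any network, the optimal data exchange load converges to the value of a cut-set linear program as the number of pieces per packet grows. Evaluating that program would give the value in Theorem~\ref{thm:gather} as a limit. What is new here is its exact attainment with $\Delta$ pieces and the stated number of ticks.
\end{remark}

We now turn to all-to-all. Define
\begin{equation}
\lambda=\frac{r\Delta}{\sN},\qquad \sU=\frac{\sN(\sN-r)}{r\Delta}=\frac{\sN-r}{\lambda}.
\end{equation}
The parameter $\lambda$ is the average number of holders of a file among the neighbors of a node. It lies between $rd/\sN$ and $2rd/\sN$.

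\begin{theorem}\label{thm:main}
For all $\sN$, $r$, and $d$,
\begin{equation}\label{eq:main}
\max\left\{\frac14,\ \frac{\lambda}{(1+\sqrt\lambda)^2}\right\}\le\frac{\sT_2^\star(r,d)}{\sU}\le\min\left\{\frac14+\lambda,\ 1\right\}.
\end{equation}
The upper bound $\frac14+\lambda$ is achieved with $\sM=\sN$, and the upper bound $1$ with $\sM=\binom\sN r$. In particular, uniformly in the parameters, $\sT_2^\star/\sU\to1/4$ as $\lambda\to0$ and $\sT_2^\star/\sU\to1$ as $\lambda\to\infty$.
\end{theorem}

\begin{proof}
The two upper bounds are proved in Sections~\ref{sec:spaced} and~\ref{sec:dense}. The two lower bounds are proved in Appendices~\ref{app:cut} and~\ref{app:dense}.
\end{proof}

For small $\lambda$ we can also identify the order of the second term. Put $\sL=\sN/r$ and $s_0=\lceil\lfloor\sL\rfloor/2\rceil$, so that $2s_0-1\le\sL<2s_0+1$. The cut-set bound of \cite{huang}, written with $\Delta$ in place of $2d$, is
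\begin{equation}
\Tcut=\max_{s\in[\sN-1]}\frac{s(\sN-rs)}{\Delta}=\frac{s_0(\sN-rs_0)}{\Delta}.
\end{equation}
Since $|s_0-\sL/2|\le1/2$, we have
\begin{equation}\label{eq:cutrange}
\frac\sU4\le\frac{\sN^2-r^2}{4r\Delta}\le\Tcut\le\frac{\sN^2}{4r\Delta}.
\end{equation}

\begin{theorem}\label{thm:sparse}
For all $\sN$, $r$, and $d$, an all-to-all NCL of at most $\Tcut+\sN-r$ is achievable with $\sM=\sN$. If $\sN\ge34dr$, then $\sT_2^\star(r,d)\ge\Tcut+\sN/128$, and
\begin{equation}\label{eq:twoterm}
\frac{\sN^2}{8dr}+\frac{\sN}{256}\le\sT_2^\star(r,d)\le\frac{\sN^2}{8dr}+\sN .
\end{equation}
\end{theorem}

\begin{proof}
The scheme is in Section~\ref{sec:spaced}, and the converse is in Appendix~\ref{app:second}. When $\sN\ge34dr$, we have $\Delta=2d$ and $r/(8d)\le\sN/272$. Then \eqref{eq:twoterm} follows from \eqref{eq:cutrange}, because $\frac1{128}-\frac1{272}>\frac1{256}$.
\end{proof}

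\begin{remark}
By \cite{huang}, every scheme for the cyclic placement has NCL at least $\lfloor(\sN-r+1)^2/4\rfloor/(2d)$. Theorem~\ref{thm:sparse} improves on this by a factor $(1-o(1))r$ as $rd/\sN\to0$, with the same number of files. For $(\sN,r,d)=(1000,10,2)$, the cyclic placement needs at least $61380$. Our scheme has NCL $6870$ by \eqref{eq:spaced} below, and $\Tcut=6250$.
\end{remark}

The last theorem concerns large computation loads. The bound $\sT_2^\star\ge(\sN-r)/(2d)$ holds because a broadcast has at most $2d$ receivers. We determine when it is met.

\begin{theorem}\label{thm:threshold}
We have $\sT_2^\star(r,d)=(\sN-r)/(2d)$ if and only if
\begin{equation}\label{eq:threshold}
r\ge2d\left\lceil\frac{\sN-r}{2}\right\rceil .
\end{equation}
If \eqref{eq:threshold} holds, this load is attained in one tick, with $\sM=2d\sN$ and no splitting of IVs. If it fails, then
\begin{equation}\label{eq:gap}
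\sT_2^\star(r,d)\ge\frac{\sN-r}{2d}+\frac{1}{2d(2d+1)^2}\max\left\{\frac1{2d},\ \sN-r-\frac{\sN}{d+1}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
The scheme is in Section~\ref{sec:high}, and \eqref{eq:gap} is proved in Appendix~\ref{app:threshold}.
\end{proof}

\begin{remark}
The threshold is close to $r=\frac{d}{d+1}\sN$, so $r\ge\sN/2$ is not sufficient in general when $d\ge2$. For $d=1$, condition \eqref{eq:threshold} holds for all $r\ge\lceil\sN/2\rceil$, except when $\sN\equiv2\pmod4$ and $r=\sN/2$. The equality $\sT_2^\star(r,1)=(\sN-r)/2$, stated for $r\ge\lceil\sN/2\rceil$ in an earlier version of \cite{huang}, must therefore exclude this case.
\end{remark}

\section{An Optimal Scheme for All-Gather Computing}\label{sec:gather}

\subsection{An Example}

Let $(\sN,r,d)=(5,2,1)$. In the first tick, $n_i$ sends $V_i\oplus V_{i+1}$, after which each node lacks a single IV. Relabel the IVs so that $n_i$ lacks $V_i$, and split each IV into halves $V_i'$ and $V_i''$. In the second tick, $n_i$ sends $V_{i-1}'\oplus V_{i+1}''$. It then obtains $V_i'$ from $n_{i+1}$ and $V_i''$ from $n_{i-1}$. The NCL is $3/2$, compared with $2$ in \cite{huang}.

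\subsection{General Scheme}\label{sec:gather-general}

Before each tick, after a cyclic relabeling of the IVs, every node $n_i$ knows $V_i,\dots,V_{i+\rho-1}$ for a common $\rho$. Initially $\rho=r$.

\subsubsection{Full ticks}
While $\sN-\rho>\Delta$, which forces $\Delta=2d$, we use the successive reverse carpooling of \cite{huang}. If $\rho=1$, node $n_i$ sends $V_i$. Otherwise it sends $V_i\oplus V_{i+\rho-1}$. For $u=1,\dots,d$ in turn, $n_i$ decodes $V_{i+u+\rho-1}$ from the message of $n_{i+u}$, and $V_{i-u}$ from the message of $n_{i-u}$. In each case the other summand, if there is one, is already known. Each node sends one IV length, and $\rho$ increases by $\Delta$.

\subsubsection{The last tick}
Now let $m=\sN-\rho\in[\Delta]$, and relabel so that $n_i$ lacks $V_i,\dots,V_{i+m-1}$. Then
\begin{equation}\label{eq:knows}
n_{i+u}\text{ knows }V_{i+c}\quad\text{whenever}\quad1\le u-c\le\sN-m .
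\end{equation}
Split each IV into $\Delta$ pieces, viewed as vectors over $\mathbb F_{q^\alpha}$. Every node sends $m$ linear combinations of the pieces it knows. For the moment, treat all coefficients as distinct indeterminates.

After removing the pieces it knows, $n_i$ has $m\Delta$ equations in $m\Delta$ unknown pieces. Write its neighbors as $i+u_p$, $p\in[\Delta]$, where $1\le u_1<\dots<u_\Delta\le\sN-1$. Then
\[
p\le u_p\le p+\sN-1-\Delta .
\]
Number the equations and the unknowns by $x\in[0,m\Delta-1]$. Do this so that equation $x$ comes from the neighbor with $p=1+\lfloor x/m\rfloor$, and unknown $x$ is a piece of $V_{i+c}$ with $c=\lfloor x/\Delta\rfloor$. We have
\[
0\le\lfloor x/m\rfloor-\lfloor x/\Delta\rfloor\le\Delta-m .
\]
The first inequality holds because $m\le\Delta$. The second is the first applied to $m\Delta-1-x$. Hence $1\le u_p-c\le\sN-m$. By \eqref{eq:knows}, every diagonal entry of the coefficient matrix at $n_i$ is nonzero.

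The nonzero entries of this matrix are distinct indeterminates. Its determinant is therefore a nonzero polynomial of degree at most one in each of them. We finish with the usual argument of algebraic network coding \cite{koetter}. An indeterminate occurs only at the $\Delta$ neighbors of its sender. So the product of the $\sN$ determinants has degree at most $\Delta<q^\alpha$ in each variable, and it is nonzero at some point over $\mathbb F_{q^\alpha}$. With these coefficients all nodes decode.

Each node sends $m/\Delta$ IV lengths in the last tick, and $(\sN-r)/\Delta$ in total. Since $\sM=\sN$, this is the NCL. The number of ticks is $\lceil(\sN-r)/\Delta\rceil$.

\section{Placements and Schemes for All-to-All Computing}\label{sec:a2a}

\subsection{An Example}

Let $(\sN,r,d)=(12,2,1)$, and place file $f$ at $n_f$ and $n_{f+6}$. The five nodes between two holders are at distances $1,2,3,2,1$ from the nearer one. Lemma~\ref{lem:relay} delivers an IV over distance $j$ at an average cost of $(j+1)/2$ transmissions. The NCL is therefore $2(1+\frac32+2+\frac32+1)=14$. Under the cyclic placement it is at least $15$.

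\subsection{Evenly Spaced Placement}\label{sec:spaced}

Let $\sM=\sN$. Choose a set $\cS$ of $r$ nodes such that the clockwise distance from each to the next is $\lfloor\sL\rfloor$ or $\lfloor\sL\rfloor+1$. Place file $f\in\mathbb Z_\sN$ at $\cS_f=f+\cS$.

Consider consecutive elements $a$ and $a+b$ of $\cS$, with $b=\sN$ if $r=1$. Node $n_i$ holds the files $i-a$ and $i-a-b$. For each $1\le j<b/2$, apply Lemma~\ref{lem:relay} with $h=\lceil j/d\rceil$ to
\[
P_i=v_{i-a}^{\,i+j},\qquad Q_i=v_{i-a-b}^{\,i-j}.
\]
This delivers the IVs of every file $f$ to the nodes $f+a+j$ and $f+a+b-j$, at a cost of $h+1$ IV lengths per node. If $b$ is even and $j=b/2$, these two nodes coincide. In that case we use the first half of $P_i$ and the second half of $Q_i$, at half the cost.

Let $j_k$ be the ring distance from $k$ to $\cS$. Since $\lceil j/d\rceil\le1+(j-1)/d$ and $\Delta\le2d$, the NCL is
\begin{equation}\label{eq:spaced}
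\sT=\sum_{k\notin\cS}\frac{\lceil j_k/d\rceil+1}{2}\le\sN-r+\frac1\Delta\sum_{k\notin\cS}(j_k-1).
\end{equation}
The nodes between $a$ and $a+b$ contribute $\lfloor b^2/4\rfloor$ to $\sum_kj_k$. Every $b$ that occurs lies in $\{2s_0-1,2s_0,2s_0+1\}$, and for these three values $\lfloor b^2/4\rfloor=s_0(b-s_0)$. Hence $\sum_kj_k=s_0(\sN-rs_0)=\Delta\Tcut$. This gives $\sT\le\Tcut+\sN-r$, as claimed in Theorem~\ref{thm:sparse}.

Moreover,
\[
\sum_{k\notin\cS}(j_k-1)=r(s_0-1)(\sL-s_0-1)\le\frac{r\sL(\sL-1)}{4}=\frac{\Delta\sU}{4}.
\]
Indeed, the product vanishes if $s_0=1$. Otherwise $\sL\ge3$, and $(s_0-1)(\sL-s_0-1)\le(\sL-2)^2/4$. As $\sN-r=\lambda\sU$, we obtain $\sT\le(\frac14+\lambda)\sU$.

\subsection{Coded Multicasting through All-Gather}\label{sec:dense}

We form the shared-link messages of \cite{li} and distribute them by Theorem~\ref{thm:gather}. Let $\sM=\binom\sN r$, with one file for each set of $r$ nodes, held by those nodes. For each set $\cQ$ of $r+1$ nodes and each $k\in\cQ$, split $v^k_{\cQ\setminus\{k\}}$ into $r$ pieces $v^k_{\cQ\setminus\{k\}}[j]$, indexed by $j\in\cQ\setminus\{k\}$. Node $n_j$ computes
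\[
Z_j=\Bigg(\bigoplus_{k\in\cQ\setminus\{j\}}v^k_{\cQ\setminus\{k\}}[j]\ :\ \cQ\ni j\Bigg),
\]
which has $\frac1r\binom{\sN-1}{r}$ IV lengths. A node $k\in\cQ\setminus\{j\}$ knows every summand except its own. Hence each node can decode once it has all the $Z_j$.

Delivering the $Z_j$ to all nodes is an all-gather task with computation load $1$. By Section~\ref{sec:gather-general}, it is completed when each node sends $(\sN-1)/\Delta$ times the length of $Z_j$. Therefore
\begin{equation}
\sT=\frac{\sN}{\binom\sN r}\cdot\frac{\sN-1}{\Delta}\cdot\frac1r\binom{\sN-1}{r}=\frac{(\sN-1)(\sN-r)}{r\Delta}\le\sU .
\end{equation}

\begin{remark}\label{rem:periodic}
Fewer files suffice when $2d+1$ divides $\sN$ and $t=r(2d+1)/\sN$ is an integer. Color $n_i$ by $i\bmod(2d+1)$, so that each $\cN[j]$ contains each color once. Take one file for each set of $t$ colors, held by all nodes of those colors. Split each missing IV among the $t$ neighbors of its destination that hold the file. Node $n_j$ forms the sums above for the $(t+1)$-subsets $\cQ\ni j$ of $\cN[j]$, with files indexed by their colors, and broadcasts them once. Each sum serves $t$ neighbors, so the NCL is $(\sN-r)/t\le\sU$. Thus, for such parameters, all of \eqref{eq:main} holds with $\sM=\sN$ whenever $\binom{2d+1}{t}$ divides $\sN$.
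\end{remark}

\subsection{Large Computation Load}\label{sec:high}

An IV $v_f^k$ is \emph{missing} if $k\notin\cS_f$. We call a neighbor $j\in\cN(k)$ a \emph{server} of this IV if $k$ is the only non-holder of $f$ in $\cN[j]$.

Put $m=\sN-r$. Condition \eqref{eq:threshold} says that $\sN\ge m(d+1)$ if $m$ is even, and that $\sN\ge m(d+1)+d$ if $m$ is odd. In both cases $\sN\ge2d+1$.

Fix $u\in[d]$, and let $u_i=(-1)^{i-1}u$. Define a placement pattern with $m$ non-holders by
\[
p_1=0,\qquad p_{i+1}=p_i+d+1+u_i\quad(1\le i<m),
\]
and put $p_0=p_m-\sN$ and $p_{m+1}=\sN$. By \eqref{eq:threshold}, $\sN-p_m$ is at least $d+1-u$ for even $m$, and at least $d+1+u$ for odd $m$. It follows that for every $i\in[m]$,
\[
p_{i-1}<p_i+u_i-d\quad\text{and}\quad p_i+u_i+d<p_{i+1}.
\]
So $p_i+u_i$ is a server of the IV needed by $p_i$. We assign that IV to this server.

For each $u\in[d]$ and each of the $2\sN$ rotations and reflections of the ring, create one file. Its placement and its assignment are the images of the pattern for $u$. This gives $\sM=2d\sN$ files, each with $r$ holders. The $2\sN$ symmetries act simply transitively on the ordered pairs of nodes at distance $u$. Hence, for every $j$ and every $k\in\cN(j)$, exactly $m$ IVs needed by $n_k$ are assigned to $n_j$.

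Node $n_j$ arranges its assigned IVs into $m$ sums, each containing one IV for each of its $2d$ neighbors, and broadcasts the sums. By the definition of a server, each neighbor knows all summands but its own. The NCL is $\sN m/\sM=(\sN-r)/(2d)$.

\section{Conclusion and Open Problems}\label{sec:conclusion}

When the placement and the number of files are free, redundant computation reduces the all-to-all load on a ring by a factor of order $r$, as it does on a shared link. Relaying from the nearest holder is asymptotically optimal when $\lambda\to0$, and coded multicasting is asymptotically optimal when $\lambda\to\infty$. Three questions remain. First, for $\lambda$ of constant order, \eqref{eq:main} leaves a factor of up to $4$. Second, we have determined the order of the second term in \eqref{eq:twoterm}, but not its coefficient. Third, for large $\lambda$ we do not know whether $\sN$ files always suffice to achieve a load of order $\sU$.

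\appendices

\section{Cut-Set Bounds and the Surplus of a Cut}\label{app:cut}

Entropies are measured in units of one IV. For a set $\cA$ of nodes, let $X_\cA=(X_k)_{k\in\cA}$ and $\ell(\cA)=\sum_{k\in\cA}\ell_k$, so that $H(X_\cA)\le\ell(\cA)$. Let $m_\cA$ be the number of files with no holder in $\cA$. Let $\partial\cA$ be the set of nodes outside $\cA$ that have a neighbor in $\cA$.

In all-gather, $n_k$ recovers $m_{\{k\}}$ unknown IVs from $X_{\cN(k)}$, so $\ell(\cN(k))\ge m_{\{k\}}$. Summing over $k$ gives $\Delta\sM\sT\ge\sM(\sN-r)$. This is the counting argument of \cite{fragouli,huang}, and it proves the converse in Theorem~\ref{thm:gather}.

From now on we consider all-to-all. Let $\cK_\cA$ be the set of all IVs of files with a holder in $\cA$. Let $\cD_\cA$ be the set of IVs needed by the nodes in $\cA$, and put $\cG_\cA=\cK_\cA\cup\cD_\cA$. We identify a set of IVs with the corresponding random vector, and write $\bar\cE$ for the set of all IVs outside $\cE$.

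By induction on the ticks, $(X_{\partial\cA},\cK_\cA)$ determines $X_\cA$, and hence also $\cD_\cA$. In particular,
\begin{equation}\label{eq:recover}
|\cE|\le H(X_{\partial\cA}\mid\bar\cE)\qquad\text{for every }\cE\subseteq\cD_\cA\setminus\cK_\cA .
\end{equation}
Define the \emph{surplus} of $\cA$ as $\epsilon_\cA=\ell(\partial\cA)-|\cA|\,m_\cA$.

\begin{lemma}\label{lem:surplus}
Every set $\cA$ satisfies $H(X_{\cA\cup\partial\cA}\mid\cG_\cA)\le\epsilon_\cA$. For $s\in[\sN-1]$, the sum over the $\sN$ arcs of size $s$ satisfies
\begin{equation}\label{eq:surplussum}
\sum_\cA\epsilon_\cA\le\sM\big(\Delta\sT-s(\sN-rs)\big).
\end{equation}
\end{lemma}

\begin{proof}
By the observation above,
\[
\ell(\partial\cA)\ge H(X_{\partial\cA}\mid\cK_\cA)=H(\cD_\cA\mid\cK_\cA)+H(X_{\partial\cA}\mid\cG_\cA)=|\cA|\,m_\cA+H(X_{\cA\cup\partial\cA}\mid\cG_\cA).
\]
Each node belongs to $\partial\cA$ for at most $\Delta$ arcs of size $s$, so $\sum_\cA\ell(\partial\cA)\le\Delta\sM\sT$. The set $\cS_f$ meets at most $s|\cS_f|$ of these arcs, so $\sum_\cA m_\cA\ge\sM(\sN-rs)$.
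\end{proof}

Surpluses are nonnegative. Hence \eqref{eq:surplussum} gives the bound $\sT\ge\Tcut$ of \cite{huang}, and $\sT\ge\sU/4$ by \eqref{eq:cutrange}.

\section{A Lower Bound for Large $\lambda$}\label{app:dense}

Fix $s\in[\sN]$, an arc $\cA$ of size $s$, and an ordering $k_1,\dots,k_s$ of its nodes. Let $\cA_i=\{k_1,\dots,k_i\}$, with $\cA_0=\emptyset$, and let $\cW=(\cA\cup\partial\cA)\setminus\{k_1\}$. Then $|\cW|\le\Delta+s-1$.

Since $\cN(k_1)\subseteq\cW$, the pair $(X_\cW,\cK_{\{k_1\}})$ determines $X_{k_1}$. It therefore determines all messages heard by nodes of $\cA$. So $(X_\cW,\cK_{\cA_i})$ determines $\cD_{\{k_i\}}$, and
\[
H(X_\cW\mid\cG_{\cA_{i-1}})\ge H(X_\cW\mid\cG_{\cA_{i-1}},\cK_{\{k_i\}})=m_{\cA_i}+H(X_\cW\mid\cG_{\cA_i}).
\]
Summing over $i$ yields
\begin{equation}\label{eq:acyclic}
\ell(\cW)\ge\sum_{i=1}^sm_{\cA_i}.
\end{equation}

Now choose the arc and its ordering uniformly at random. The distribution of $\cW$ is invariant under rotation, so the left side of \eqref{eq:acyclic} has mean at most $(\Delta+s-1)\sM\sT/\sN$. On the right side, file $f$ is counted once for each non-holder in $\cA$ that precedes all holders in $\cA$. Given $h=|\cS_f\cap\cA|$, the expected number of such nodes is $(s-h)/(h+1)$. This is a convex function of $h$. The mean of $h$ over files and arcs is $s\mu$, where $\mu=r/\sN$. By Jensen's inequality,
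\[
\frac{(\Delta+s-1)\sT}{\sN}\ge\frac{s(1-\mu)}{s\mu+1},\qquad\text{that is,}\qquad\sT\ge\frac{\sN-r}{(\Delta+s-1)(\mu+1/s)}.
\]
Take $s=\lceil\sqrt{\Delta/\mu}\,\rceil$, which is at most $\sN$. Since $\lambda=\Delta\mu$, both $(s-1)\mu$ and $\Delta/s$ are at most $\sqrt\lambda$. Thus
\[
(\Delta+s-1)\Big(\mu+\frac1s\Big)=\lambda+(s-1)\mu+\frac\Delta s+\frac{s-1}{s}\le(1+\sqrt\lambda)^2 .
\]
This proves $\sT/\sU\ge\lambda/(1+\sqrt\lambda)^2$.

\section{A Lower Bound on the Second-Order Term}\label{app:second}

The idea is that some IVs must pass through cuts behind which they are neither known nor needed, and this forces a surplus. Assume $\sL\ge34d$, and put $s=s_0$ and $u=\lceil s/2\rceil$. Then $\Delta=2d$, $s\ge17d$, and $s+u+d\le2s-1\le\sN$.

\subsubsection*{Step 1: Three arcs}
For $x\in\mathbb Z_\sN$, define
\[
\cA_1=[x-d-s+1,\,x-d],\qquad\cA_2=[x+1,\,x+u],\qquad\cA_3=[x+u+1,\,x+u+s].
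\]
The arc $\cA_2$ is disjoint from the other two, and $\partial\cA_2\subseteq\cA_1\cup\partial\cA_1\cup\cA_3$. Call the pair $(f,x)$ \emph{free} if $f$ has no holder in $\cA_1\cup\cA_2\cup\cA_3$.

For fixed $x$, let $\cE$ consist of the IVs $v_f^k$ with $(f,x)$ free and $k\in\cA_2$. This set is disjoint from $\cK_{\cA_2}$, $\cG_{\cA_1}$, and $\cG_{\cA_3}$. By \eqref{eq:recover} and Lemma~\ref{lem:surplus},
\[
|\cE|\le H(X_{\partial\cA_2}\mid\bar\cE)\le H(X_{\cA_1\cup\partial\cA_1}\mid\cG_{\cA_1})+H(X_{\cA_3}\mid\cG_{\cA_3})\le\epsilon_{\cA_1}+\epsilon_{\cA_3}.
\]
Let $\Phi$ be the number of free pairs. Summing over $x$ and using \eqref{eq:surplussum}, we get
\begin{equation}\label{eq:Phi}
u\Phi\le4d\,\sM(\sT-\Tcut).
\end{equation}

\subsubsection*{Step 2: Counting free pairs}
The holders of a file divide the ring into \emph{gaps}. The length of a gap is the clockwise distance from one holder to the next, and it equals $\sN$ if there is only one holder. Over all files there are $r\sM$ gaps, of total length $\sN\sM$. Call a gap \emph{good} if its length is at least $s+u+d$ and the preceding gap of the same file has length at least $s+d$.

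Consider a gap of $f$, with coordinates chosen so that it runs from $0$ to $b$. If the gap is good, then $(f,x)$ is free for all $x\in[0,d-1]$. In any case, $(f,x)$ is free for all $x\in[s+d,\,b-u-s-1]$. Let $\Gamma$ be the number of good gaps, and let $\Xi$ be the sum of $(b-2s-u-d)_+$ over all gaps. Then $\Phi\ge d\Gamma+\Xi$.

Truncate every gap length at $2s+u+d$, which removes a total of $\Xi$. Put $\kappa=(3s+u)/2+d$. There are three kinds of gaps to account for.
\begin{itemize}
\item A good gap has truncated length at most $\kappa+s$.
\item A gap of length at least $s+u+d$ that is not good follows a gap of length less than $s+d$. Pair the two. These pairs are disjoint and contain no good gap, and each pair has truncated length at most $2\kappa$.
\item Every remaining gap has length less than $s+u+d\le\kappa$.
\end{itemize}
Consequently,
\[
\sN\sM\le\kappa r\sM+s\Gamma+\Xi\le\kappa r\sM+\frac sd\,\Phi .
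\]
From $u\le(s+1)/2$ and $s\le(\sL+1)/2$ we have $\kappa\le\frac78\sL+\frac98+d\le\frac78\sL+\frac{17}8d\le\frac{15}{16}\sL$. Hence $\Phi\ge d\sN\sM/(16s)$. Substituting this in \eqref{eq:Phi} and using $u\ge s/2$ gives $\sT-\Tcut\ge\sN/128$.

\section{Converse for the Threshold}\label{app:threshold}

Let $m=\sN-r$, and assume that \eqref{eq:threshold} fails. If $2d=\sN$, then \eqref{eq:surplussum} with $s=1$ gives $\sT\ge\frac{m}{2d-1}=\frac m{2d}+\frac{m}{2d(2d-1)}$, which implies \eqref{eq:gap}. So assume $\Delta=2d$. Then $m\ge2$, since $m=1$ would satisfy \eqref{eq:threshold}. Put
\begin{equation}\label{eq:eta}
\epsilon=\sum_k\epsilon_{\{k\}}=\sM(2d\,\sT-m),\qquad\eta=(2d+1)^2\epsilon .
\end{equation}
Servers are defined as in Section~\ref{sec:high}.

\subsubsection*{Step 1: A small surplus forces servers to exist}
For any sets $\cG,\cG'$ of IVs and any message $X$,
\begin{equation}\label{eq:intersect}
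H(X\mid\cG\cap\cG')\le H(X\mid\cG)+H(X\mid\cG').
\end{equation}
To see this, let $\cC=\cG\cap\cG'$. Then $H(X\mid\cC)=H(X\mid\cG)+I(X;\cG\mid\cC)$. Since $\cG$ and $\cG'$ are independent given $\cC$, we have $I(X;\cG\mid\cC)\le I(X,\cG';\cG\mid\cC)=I(X;\cG\mid\cG')\le H(X\mid\cG')$.

Let $\cC_j=\bigcap_{k\in\cN[j]}\cG_{\{k\}}$. Lemma~\ref{lem:surplus} gives $H(X_j\mid\cG_{\{k\}})\le\epsilon_{\{k\}}$ for all $k\in\cN[j]$. Applying \eqref{eq:intersect} repeatedly and summing over $j$, we obtain
\[
\sum_jH(X_j\mid\cC_j)\le(2d+1)\epsilon .
\]
Note that, for $j\in\cN(k)$, a missing IV $v_f^k$ belongs to $\cC_j$ exactly when $j$ is a server of it.

Fix $a\in[0,d-1]$. Let $\cE_k$ be the set of missing IVs of $n_k$ that have no server at distance greater than $a$ from $k$, and let $y_a=\sum_k|\cE_k|$. Thus $y_0$ counts the missing IVs with no server at all. If $j\in\cN(k)$ is at distance greater than $a$ from $k$, then $\cC_j\subseteq\bar\cE_k$. So \eqref{eq:recover} gives
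\[
|\cE_k|\le\sum_{1\le|u|\le a}\ell_{k+u}+\sum_{a<|u|\le d}H(X_{k+u}\mid\cC_{k+u}).
\]
Summing over $k$ and using \eqref{eq:eta} yields
\begin{equation}\label{eq:ya}
y_a\le2a\,\sM\sT+2d(2d+1)\epsilon\le\frac ad\,\sM m+\eta .
\end{equation}

\subsubsection*{Step 2: Servers need room}
Let $g_f$ be the number of missing IVs of file $f$ that have a server. Then $\sM m=y_0+\sum_fg_f$.

Suppose that $g=g_f\ge2$. Let $p_1<\dots<p_g<p_{g+1}=p_1+\sN$ be the destinations of these IVs. Choose any server $p_i+u_i$ for each, where $1\le|u_i|\le d$, and extend the $u_i$ periodically. The closed neighborhood of the $i$th server contains $p_i$ and no other non-holder. Hence
\[
p_{i+1}-p_i\ge d+1+\max\{u_i,-u_{i+1}\}.
\]
We sum over $i$ and use $\max\{u_i,-u_{i+1}\}=\frac12(u_i-u_{i+1}+|u_i+u_{i+1}|)$ to get
\begin{equation}\label{eq:room}
\sN\ge g(d+1)+\frac12\sum_{i=1}^g|u_i+u_{i+1}| .
\end{equation}
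In particular, $g_f\le\sN/(d+1)$ for every file; this is trivial when $g_f\le1$. With \eqref{eq:ya} for $a=0$, it follows that
\begin{equation}\label{eq:first}
\frac\eta\sM\ge m-\frac{\sN}{d+1}.
\end{equation}

\subsubsection*{Step 3: Parity}
Since \eqref{eq:threshold} fails, $\sN<m(d+1)$ if $m$ is even, and $\sN<m(d+1)+d$ if $m$ is odd. By \eqref{eq:room}, every file has $g_f\le m$, and equality is possible only for odd $m$.

Suppose that $g_f=m$ is odd. For every $i$,
\[
2u_i=\sum_{c=0}^{m-1}(-1)^c(u_{i+c}+u_{i+c+1}),
\]
so \eqref{eq:room} gives $|u_i|\le\sN-m(d+1)<d$. The servers were chosen arbitrarily. Hence none of these $m$ IVs has a server at distance $d$, and all of them are counted by $y_{d-1}$. For either parity of $m$, therefore, at most $y_{d-1}/m$ files have $g_f=m$. By \eqref{eq:ya},
\[
\sM m\le y_0+\sM(m-1)+\frac{y_{d-1}}{m}\le\sM m-\frac\sM d+2\eta .
\]
Thus $\eta/\sM\ge1/(2d)$. By \eqref{eq:eta}, $\sT=\frac{m}{2d}+\frac{\eta/\sM}{2d(2d+1)^2}$. Together with \eqref{eq:first}, this proves \eqref{eq:gap}.

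\begin{thebibliography}{99}
\bibitem{li} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 1, pp. 109--128, 2018.
\bibitem{wireless} F. Li, J. Chen, and Z. Wang, ``Wireless MapReduce distributed computing,'' arXiv:1802.00894, 2018.
\bibitem{topological} K. Wan, M. Ji, and G. Caire, ``Topological coded distributed computing,'' arXiv:2004.04421, 2020.
\bibitem{huang} Z. Huang, M. Cheng, K. Wan, Q. T. Sun, and Y. Wu, ``On the optimality of coded distributed computing for ring networks,'' arXiv:2507.00091, 2025, and its revised versions.
\bibitem{effros} M. Effros, T. Ho, and S. Kim, ``A tiling approach to network code design for wireless networks,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2006.
\bibitem{fragouli} C. Fragouli, J. Widmer, and J.-Y. Le Boudec, ``Efficient broadcasting using network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 16, no. 2, 2008.
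\bibitem{gitzenis} S. Gitzenis, G. S. Paschos, and L. Tassiulas, ``Asymptotic laws for joint content replication and delivery in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 5, 2013.
\bibitem{separation} N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, ``On the optimality of separation between caching and delivery in general cache networks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.
\bibitem{baryossef} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{wan} K. Wan, D. Tuninetti, and P. Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 3, 2020.
\bibitem{yu} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
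\bibitem{courtade} T. A. Courtade and R. D. Wesel, ``Coded cooperative data exchange in multihop networks,'' arXiv:1203.3445, 2012.
\bibitem{ji} M. Ji, G. Caire, and A. F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' arXiv:1405.5336, 2014.
\bibitem{fang} H. Fang, N. Liu, and W. Kang, ``Secure D2D coded caching under radius-limited connectivity via lifting,'' arXiv:2610.05065, 2026.
\bibitem{zhou} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.
\bibitem{koetter} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, no. 5, 2003.
\end{thebibliography}

\end{document}
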